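# Which Preference Flips Can Be Predicted? Random Shoppers with Unknown Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Shopper Model explains preference flips by letting a user walk among the displayed products along a mixture of Markov chains, one for each feature. Its learning theory assumes that these chains are given. We ask what the model predicts when they are unknown and may be arbitrarily many. Suppose $n$ products are displayed $m$ at a time, with $m$ fixed. Predicting the preference between two *specified* products takes $\Theta(n^m)$ examples, as many as memorizing every display. Yet $\Theta(n^2)$ examples allow a learner to select *some* pair in a new display and predict its odds. In general, ranking $r$ products of the learner's choice takes $\Theta(n^r)$ examples. The upper bound needs no regularization: every random shopper that fits the sample, however many features it has, generalizes on a set of $r$ products that can be read off its own walk. We also determine, up to a logarithmic factor, how much is saved by limiting the number of features or the shopper's patience. Finally, we characterize the flips that the model allows between pairs and a larger display.

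## 1. Introduction

A user's preference between two products can depend on what else is displayed. A model of such behavior must be flexible enough to allow flips, and rigid enough that past displays say something about future ones. Ieong, Mishra and Sheffet (2012) proposed the *Random Shopper Model* (RSM) for this purpose. Each feature is a Markov chain over the products, called a *topology*. The topologies are restricted to the displayed products, called the *context*, and are then mixed. Products are ranked by the stationary distribution of the mixture.

Ieong et al. bound the number of examples needed to learn the mixing weights of $k$ given topologies, when the walk restarts with constant probability. They leave the design of the topologies open, and they note that important features may be missing from their experiments. This raises a basic question. *If all we know is that users are random shoppers, what can we predict?* Counting parameters gives no answer, since each new feature adds about $n^2$ of them for a catalog of $n$ products.

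For intuition, consider a page with two similar televisions $A$ and $B$, and a projector $Z$. The shopper goes back and forth between $A$ and $B$. She seldom moves to $Z$, but once there she seldom leaves. Her time at $Z$ is then governed by rare moves. These may come from a feature of tiny weight that leads to $Z$ on this page only, so other pages need not tell us whether $Z$ beats $A$. The odds between $A$ and $B$ are governed by frequent moves, and features of tiny weight barely affect them. We show that every context has a part that behaves like $\{A,B\}$, and we determine how many examples it takes to enlarge that part.

**Contributions** We study a learner that must rank $r$ of the $m$ products in each context, and may choose which ones. Our main result is that the sample complexity is $\Theta(n^r)$ for all fixed $2\le r\le m$. With at most $k$ features and restart probability at least $\lambda$, it is

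$$n^2\cdot\min\{k,\ 1/\lambda,\ n^{r-2}\},$$

up to constants and a factor logarithmic in $\min\{k,1/\lambda\}$. In particular, for constant $\lambda$ it is $\Theta(n^2)$ regardless of the number of features.

The upper bound, proved in Sections 3 and 4, holds for every RSM that fits the data and is polynomial in $m$. For $r=2$ it says that a fitted model can be trusted on the transition that its shopper makes most often. Section 5 proves the lower bound. Section 6 gives a necessary and sufficient condition for an RSM to approximate given pairwise odds together with a given distribution on a larger context. Our bounds concern the number of examples, and we do not claim that fitting an RSM is computationally efficient.

## 2. Random Shoppers with Unknown Topologies

An RSM over the catalog $[n]$ consists of topologies $T(1),\dots,T(k)$, nonnegative weights $w(i)$ that sum to 1, and a restart probability $\lambda\in(0,1]$. A topology is a nonnegative $n\times n$ matrix with positive diagonal. The scale of its rows is immaterial. In a context $C\subseteq[n]$, the shopper moves from $u$ to $v$ with probability

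$$P_{uv}[C]=\frac{\lambda}{|C|}+(1-\lambda)\sum_i w(i)\,\frac{T(i)_{uv}}{\sum_{z\in C}T(i)_{uz}} . \tag{1}$$

This is the rule of Ieong et al. (2012, Section 2) for a single query: restrict, renormalize, and mix. We write $p[C]$ for the stationary distribution, and drop $C$ when it is clear.

Let $\mathcal M(k,\lambda)$ be the class of RSMs with at most $k$ features and restart probability at least $\lambda$. We allow $k=\infty$ and $\lambda=0$, so $\mathcal M(\infty,0)$ is the class of all RSMs. Put $K=\min\{k,1/\lambda\}$.

**The Learning Problem** Except in Section 6, contexts have size $m$, and $2\le r\le m\le n$. For positive vectors $x,y$ and a set $R$ of products, let

$$d_R(x,y)=\max_{u,v\in R}\ \ln\frac{x_u/x_v}{y_u/y_v}$$

be the largest disagreement in log-odds within $R$. It is symmetric and satisfies the triangle inequality. Since it measures relative error, a learner gains nothing by choosing products whose probabilities are all negligible.

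An *example* is a pair $(C,y)$, where the label $y$ is a positive distribution on $C$, such as normalized click-through rates.

**Problem 2.1** ($r$-Ranking). *Fix $\Gamma,\epsilon,\delta\in(0,1)$. An unknown model in $\mathcal M(k,\lambda)$ has stationary distributions $p^*[C]$. The learner gets iid examples from an unknown distribution $D$, whose labels always satisfy $d_C(y,p^*[C])\le\Gamma/3$. It outputs a rule that assigns to each context $C$ a set $R\subseteq C$ of $r$ products and positive scores $s$ on $R$. With probability at least $1-\delta$, the rule must satisfy*

$$\Pr_{D}\big[\,d_R(s,p^*[C])>\Gamma\,\big]\le\epsilon .$$

When $d_R(s,p^*[C])\le\Gamma$, the scores correctly order every two products of $R$ whose odds exceed $e^\Gamma$. The case $r=m$ is the usual problem of predicting the whole context.

**Theorem 2.2.** *Fix $2\le r\le m$, $\Gamma\le 1/(4m)$, and $\epsilon,\delta$ with $\epsilon+\delta\le1/(6m)$. For all $n\ge m$, $k\ge1$ and $\lambda\le1/2$, the sample complexity of Problem 2.1 is*

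$$\Omega\big(\min\{n^r,\ n^2K\}\big)\qquad\text{and}\qquad O\big(\min\{n^r,\ n^2K\log 2K\}\big).$$

*For the class of all RSMs it is $\Theta(n^r)$.*

The theorem follows from Theorems 3.1 and 5.1.

**The Core** Our learner selects its products as follows.

**Definition 2.3** (Core). *Let $P$ be a chain on $C$ with stationary distribution $p$. The* successors *of $u$ are the products $v\ne u$, listed in decreasing order of $P_{uv}$. Let $\theta_u$ be the value of $P_{uv}$ at the $(r-1)$-th successor. The* center *is the product $u$ that maximizes $p_u\theta_u$. The* core *consists of the center and its first $r-1$ successors. Ties are broken by index.*

For $r=2$, the core is the pair of distinct products that carries the largest flow $p_uP_{uv}$.

## 3. Sample Complexity

We show that an RSM that fits whole contexts in the sample also fits its own cores on the true distribution. The labels need not come from an RSM.

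**Theorem 3.1.** *Fix $\gamma,\epsilon,\delta\in(0,1)$. There is a number*

$$V=\min\{n^r,\ n^2K\log 2K\}\cdot\mathrm{poly}\big(m,1/\gamma,\log(1/\epsilon)\big)$$

*with the following property. Let $D$ be any distribution over examples, and let $S$ be an iid sample of size $O\big((V+\log(1/\delta))/\epsilon^2\big)$. For an RSM $M$ with chains $P[C]$, define*

$$\mathrm{err}_S(M)=\Pr_{(C,y)\in S}\big[d_C(y,p[C])>\gamma\big],$$

$$\mathrm{err}_D(M)=\Pr_{(C,y)\sim D}\big[d_{\mathrm{core}(P[C])}(y,p[C])>2\gamma\big].$$

*Then with probability at least $1-\delta$, every $M\in\mathcal M(k,\lambda)$ satisfies $\mathrm{err}_D(M)\le\mathrm{err}_S(M)+\epsilon$.*

This gives the algorithm in Figure 1. Its first step succeeds because the true model has no sample error. By Theorem 3.1, its output is within $2\gamma$ of the label on all but an $\epsilon$ fraction of $D$. It is therefore within $3\gamma=\Gamma$ of $p^*[C]$, which proves the upper bound in Theorem 2.2.

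> 1. Set $\gamma=\Gamma/3$. Find any $M\in\mathcal M(k,\lambda)$ with $\mathrm{err}_S(M)=0$.
> 2. Given a context $C$, compute $P[C]$ and $p[C]$ under $M$.
> 3. Output the core of $P[C]$, scored by $p[C]$.

*Figure 1.* The Core Algorithm

To prove Theorem 3.1, we replace each model by a random member of a smaller class, as in the margin bound of Schapire et al. (1998). A *test* is a function that accepts or rejects each example.

**Lemma 3.2** (Main Lemma). *There is a class $\mathcal H$ of tests, of VC dimension at most $V$, with the following property. For every $M\in\mathcal M(k,\lambda)$ there is a random $h\in\mathcal H$ such that, for each fixed example $(C,y)$, with probability at least $1-\epsilon/4$,*

$$d_C(y,p[C])\le\gamma\ \Longrightarrow\ h\text{ accepts }(C,y)\ \Longrightarrow\ d_{\mathrm{core}(P[C])}(y,p[C])\le2\gamma. \tag{2}$$

*Proof of Theorem 3.1.* Let $\mathrm{rej}_D(h)$ and $\mathrm{rej}_S(h)$ be the rejection rates of $h$. By uniform convergence for VC classes (Anthony & Bartlett, 1999, Ch. 4), with probability at least $1-\delta$ they differ by at most $\epsilon/2$ for all $h\in\mathcal H$. Take any $M$ and its random test. Using the second implication of (2) on $D$ and the first on $S$,

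$$\mathrm{err}_D(M)\le\mathbf E_h[\mathrm{rej}_D(h)]+\tfrac\epsilon4\le\mathbf E_h[\mathrm{rej}_S(h)]+\tfrac{3\epsilon}4\le\mathrm{err}_S(M)+\epsilon.\qquad\square$$

The Main Lemma rests on a perturbation bound that makes no assumption on mixing time. Only off-diagonal entries matter for it. We therefore use *chain* for any array of positive rates $(P_{uv})_{u\ne v}$ on $C$. Its stationary distribution is the unique distribution $p$ for which the flows $p_uP_{uv}$ balance at every product, and hence across every cut.

We first recall a known bound for relative perturbations (see O'Cinneide, 1993).

**Fact 3.3.** *Let chains $P,Q$ have stationary distributions $p,q$. If $|Q_{uv}-P_{uv}|\le\eta P_{uv}$ for all $u\ne v$, with $\eta\le1/2$, then $d_C(p,q)\le3m\eta$.*

*Proof.* By the Markov chain tree theorem (Freidlin & Wentzell, 1984, Ch. 6), $p_u$ is proportional to the sum, over spanning trees directed toward $u$, of the product of the $m-1$ rates on the tree. Hence $d_C(p,q)\le(m-1)\ln\frac{1+\eta}{1-\eta}\le3m\eta$. □

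We now let the rates below $\theta_u$ change by an additive amount, which may be an unbounded factor. The stationary distribution can then change drastically, but the odds within the core cannot.

**Claim 3.4** (Stability of the Core). *Let chains $P,Q$ have stationary distributions $p,q$, and define $\theta$ from $P$. Suppose that $\eta\le1/m^2$ and*

$$|Q_{uv}-P_{uv}|\le\eta\max\{P_{uv},\theta_u\}\qquad\text{for all }u\ne v. \tag{3}$$

*Then $d_{\mathrm{core}(P)}(p,q)\le3m^2\eta$.*

*Proof.* Let $\tilde Q_{uv}=P_{uv}$ if $P_{uv}\ge\theta_u$, and $\tilde Q_{uv}=Q_{uv}$ otherwise. Let $\tilde q$ be the stationary distribution of $\tilde Q$. Fact 3.3 gives $d_C(\tilde q,q)\le3m\eta$. It remains to compare $\tilde q$ with $p$, using $|\tilde Q_{uv}-P_{uv}|\le\eta\theta_u$.

Put

$$\Phi=\max_u p_u\theta_u,\qquad G_{uv}=p_u\tilde Q_{uv},\qquad f_u=\tilde q_u/p_u,\qquad \xi=m^2\eta/2 .$$

Each $G_{uv}$ is within $\eta\Phi$ of $p_uP_{uv}$. The latter flows balance across every cut, and at most $m^2/2$ ordered pairs cross a cut. So for every $A\subseteq C$,

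$$\sum_{a\in A,\,b\notin A}(G_{ab}-G_{ba})\le\xi\Phi .$$

The flows $f_uG_{uv}=\tilde q_u\tilde Q_{uv}$ balance exactly. Taking $A=\{a:f_a\le s\}$ for $s>0$, we obtain

$$\sum_{a\in A,\,b\notin A}\Big[(s-f_a)G_{ab}+(f_b-s)G_{ba}\Big]=s\sum_{a\in A,\,b\notin A}(G_{ab}-G_{ba})\le s\,\xi\Phi. \tag{4}$$

Every term on the left is nonnegative.

Let $u$ be the center and let $v$ be another product of the core. Then $G_{uv}=p_uP_{uv}\ge\Phi$.

- If $f_u>f_v$, take $s=f_v$. The term $(f_u-s)G_{uv}$ in (4) gives $f_u-f_v\le\xi f_v$.
- If $f_u<f_v$, let $s$ increase to $f_v$ from below. The term $(s-f_u)G_{uv}$ gives $f_v-f_u\le\xi f_v$.

Thus $f_u/f_v\in[1-\xi,1+\xi]$ for every $v$ in the core. Since $\xi\le1/2$, we get $d_{\mathrm{core}(P)}(p,\tilde q)\le\ln\frac{1+\xi}{1-\xi}\le3\xi$. Finally, $3\xi+3m\eta\le3m^2\eta$. □

## 4. Sketching a Shopper

We now prove Lemma 3.2. We give three classes of tests, corresponding to $n^r$, $k$ and $1/\lambda$, and the lemma follows by taking the one with the smallest bound. The first class describes an arbitrary RSM to the accuracy (3), with a number of parameters proportional to $n^r$. It uses the standard representation of logit choice by random orderings.

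**Claim 4.1.** *For every RSM and product $u$ there is a distribution $\rho_u$ over orderings of $[n]$ such that, for every set $C$ containing $u$ and $v$, $P_{uv}[C]$ is the probability that $v$ is the first element of $C$ in an ordering drawn from $\rho_u$.*

*Proof.* With probability $\lambda$, take a uniformly random ordering. Otherwise draw $i$ according to $w$, and sort the products $v$ by independent exponential variables with rates $T(i)_{uv}$, putting those of rate zero last. This gives (1). □

**The Tests** Call $(u,B,v)$ a *triple* if $u\in B\subseteq[n]$, $|B|\le r-1$ and $v\notin B$. The number of triples is at most $n^2\sum_{i\le r-2}\binom{n-2}{i}\le n^r$. Likewise, at most $m^r$ triples lie inside a given context. Set

$$\alpha=\frac{\gamma}{12m^3},\qquad L=\big\lceil c_0\,\alpha^{-2}\ln(8m^r/\epsilon)\big\rceil,$$

where $c_0$ is a large absolute constant. A *sketch* stores two real numbers, a *time* and a *position*, for each triple and each of $L$ rounds.

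Consider a context $C$ and a pair $(u,B)$ with $u\in B\subseteq C$ and $|B|\le r-1$. The *winner* of a round is the $v\in C\setminus B$ whose triple $(u,B,v)$ has the smallest time, with ties broken by position and then by index. Let $X_{uBv}$ be the number of rounds that $v$ wins, and let $W_{uB}$ be the sum of the $L$ winning times. A chain $Q$ on $C$ is *admissible* if

$$|Q_{uv}W_{uB}-X_{uBv}|\le\alpha L\qquad\text{for every triple inside }C. \tag{5}$$

The test defined by the sketch accepts $(C,y)$ if some admissible chain has a stationary distribution $q$ with $d_C(y,q)\le\gamma$.

**The Random Sketch** Fix an RSM. Independently for each $(u,B)$ and each round, draw iid orderings $\sigma_1,\sigma_2,\dots$ from $\rho_u$. The time of $(u,B,v)$ is the first index $t$ for which $v$ precedes all of $B$ in $\sigma_t$. It is almost surely finite because the restart probability is positive. The position is the place of $v$ in that ordering.

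**Claim 4.2.** *For each context $C$, the chain $P=P[C]$ is admissible with probability at least $1-\epsilon/4$. When it is admissible, (2) holds for every label $y$.*

*Proof.* Fix a triple inside $C$ and put $\mu=\sum_{z\in C\setminus B}P_{uz}$. The winning time $\tau$ of a round is the first $t$ for which the first element of $C$ in $\sigma_t$ lies outside $B$, and that element is the winner. By Claim 4.1, $\tau$ is geometric with mean $1/\mu$, and $v$ wins with probability $P_{uv}/\mu$.

Hence $P_{uv}\tau-\mathbf 1[v\text{ wins}]$ has mean zero. Its tails are exponential with absolute constants, because $P_{uv}\le\mu$ and $\Pr[\mu\tau>x]\le e^{1-x}$. By Bernstein's inequality, a sum of $L$ independent copies exceeds $\alpha L$ in absolute value with probability at most $2e^{-\alpha^2L/c_0}$. A union bound over the triples inside $C$ proves the first statement.

Suppose that $P$ is admissible. The first implication of (2) is then immediate. For the second, let $Q$ be any admissible chain. Summing (5) for $P$ over $v\in C\setminus B$ gives $\mu W_{uB}\ge L-m\alpha L\ge L/2$. Comparing (5) for $P$ and for $Q$,

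$$|Q_{uv}-P_{uv}|\le\frac{2\alpha L}{W_{uB}}\le4\alpha\sum_{z\in C\setminus B}P_{uz}.$$

Given $u\ne v$, let $B$ consist of $u$ and those of its first $r-2$ successors that are listed before $v$. Every $z\in C\setminus B$ then has $P_{uz}\le\max\{P_{uv},\theta_u\}$. So (3) holds with $\eta=4\alpha m=\gamma/(3m^2)$, and Claim 3.4 gives $d_{\mathrm{core}(P)}(p,q)\le\gamma$. The triangle inequality completes the proof. □

To bound the VC dimension we use Warren's theorem, in the form given by Goldberg and Jerrum (1995). It states that $s\ge b$ polynomials of degree at most $d$ in $b$ real variables take at most $(8eds/b)^b$ sign patterns in $\{-,0,+\}^s$.

**Claim 4.3.** *The tests defined by sketches have VC dimension $O\big(n^rL\,(rm^2\log m+\log L)\big)$.*

*Proof.* A sketch has $b\le2n^rL$ real parameters. Fix an example. Its winners are determined by the signs of at most $s_1=m^{r+1}L$ differences of parameters. Once these signs are fixed, each $X_{uBv}$ is a constant and each $W_{uB}$ is a linear form in the parameters.

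Substitute $F_{uv}=q_uQ_{uv}$. The test accepts exactly when the following homogeneous linear system in the $m^2$ unknowns $q_u,F_{uv}$ is feasible:

$$q_u>0,\qquad F_{uv}>0,\qquad \sum_{v\ne u}F_{uv}=\sum_{v\ne u}F_{vu},$$

$$|F_{uv}W_{uB}-X_{uBv}\,q_u|\le\alpha L\,q_u,\qquad q_uy_v\le e^\gamma q_vy_u .$$

The system can be written as at most $5m^r$ inequalities, with coefficients of degree at most one in the parameters.

Its feasibility depends only on the signs of the minors of its coefficient matrix. Indeed, by Motzkin's transposition theorem, it is infeasible exactly when the rows have a nonnegative linear dependence that involves a strict inequality. Such a dependence can be taken on a minimal dependent set of rows. The signs of the minors determine these sets and, by Cramer's rule, the signs in their dependences. There are at most $s_2=2^{m^2}(5m^r+1)^{m^2}$ minors, each of degree at most $m^2$.

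Suppose that $\ell\ge b$ examples are shattered. Apply Warren's theorem to the differences, and then, for each of their sign patterns, to the minors. This gives

$$2^\ell\le(8es_1\ell/b)^b\,(8em^2s_2\ell/b)^b,$$

so $\ell=O(b\log(m^2s_1s_2))$. □

Claims 4.2 and 4.3 prove Lemma 3.2 with the term $n^r$.

**Few Features** For finite $k$, take one test for each RSM with $k$ features. If that RSM has stationary distributions $p'[C]$, the test accepts $(C,y)$ when $d_C(y,p'[C])\le3\gamma/2$. The test given by $M$ itself satisfies (2).

There are $O(kn^2)$ parameters. Apply the tree theorem and multiply by the $km$ positive denominators in (1). Acceptance becomes a system of at most $m^2$ polynomial inequalities of degree $O(km)$. By Warren's theorem, the VC dimension is $O(kn^2\log(km))$.

**Frequent Restarts** For $\lambda>0$, use the tests just described with

$$k'=O\big(m^3\log(m/\epsilon)/(\lambda\gamma^2)\big)$$

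features. Given $M$, draw $k'$ of its features iid according to $w$, weight them equally, and keep its restart probability. In a fixed context, each new transition probability is an average of $k'$ iid variables in $[0,1]$ with mean $P_{uv}\ge\lambda/m$.

By the multiplicative Chernoff bound and a union bound, with probability at least $1-\epsilon/4$ all these averages have relative error at most $\gamma/(6m)$. Fact 3.3 then gives $d_C(p,p')\le\gamma/2$, which implies (2). The VC dimension is $O(k'n^2\log(k'm))$. This completes the proof of Lemma 3.2. □

## 5. Flips That Are Hard to Predict

We now show that no other way of selecting $r$ products does substantially better than the core.

**Theorem 5.1.** *Let $\lambda\le1/2$, $\Gamma\le1/(4m)$ and $\epsilon+\delta\le1/(6m)$. Put*

$$g=\lfloor n/m\rfloor,\qquad J=\min\{k,\ \lfloor1/\lambda\rfloor-1,\ g^{r-2}\}.$$

*Every algorithm for Problem 2.1 needs more than $Jg^2/(2m)$ examples. This remains true if the label tolerance $\Gamma/3$ is replaced by any positive number, and if the algorithm is charged only for misordering two products whose odds exceed $e^\Gamma$.*

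The construction uses renormalization to make a feature behave differently in the presence of one particular set of $r-2$ products.

**Contexts** Form $m$ disjoint groups of $g$ products each. The first group contains the *anchors*. The next $r-2$ groups contain the *decoys*, and the last $m-r+1$ groups contain the *targets*. Fix $J$ distinct sets, called *keys*, each having one product from every decoy group. For $r=2$ we have $J=1$, and the key is empty.

A random context consists of an anchor $a$, a key $\beta$, and one target from each target group, all chosen independently and uniformly. Call the anchor and the targets of a context its *candidates*.

**Features** Independently *mark* each combination $(a,\beta,c)$ of an anchor, a key and a target with probability $1/m$. Let $\nu=1/(3m)$, and let $\Lambda$ be large. For each key $\beta$, create a topology with the following nonzero entries.

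- The row of an anchor $a$ has $\Lambda^2$ at each decoy outside $\beta$, $\Lambda$ at each target $c$ with $(a,\beta,c)$ marked, and 1 at $a$.
- The row of a decoy has $\Lambda$ at each anchor and 1 on the diagonal.
- The row of a target has $\nu/J$ at each anchor and $1-\nu/J$ on the diagonal.
- The row of an unused product has 1 on the diagonal.

Give the features equal weights, and set the restart probability to $1/(J+1)\ge\lambda$. The model lies in $\mathcal M(k,\lambda)$. At each step, the restart and the $J$ features are equally likely.

Consider a context with anchor $a$ and key $\beta$, and let $\Lambda\to\infty$. From $a$, every feature other than $\beta$ leads to a decoy, with probabilities that do not depend on the marks. Feature $\beta$ leads to a uniformly random target $c$ of the context with $(a,\beta,c)$ marked, and stays at $a$ if there is none.

Label the context with the stationary distribution $y$ of this limiting chain. The label depends only on the marks of the combinations inside the context. There are finitely many contexts and markings, and all transition probabilities are bounded away from zero. So for large $\Lambda$, all labels are as close to the true stationary distributions as we wish.

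**Claim 5.2.** *If no target of the context is marked, then $y_a\ge(1+\nu)y_c$ for every target $c$. If exactly one target $c$ is marked, then $y_c\ge(1+\nu)y_v$ for every other candidate $v$.*

*Proof.* Let $j\in\{0,1\}$ be the number of marked targets, and let $z$ be the total mass of the decoys. We balance flows at a target, at the set of decoys, and at the set consisting of the anchor and the decoys. After multiplying by $J+1$, we get

$$(1+\nu)y_c=\tfrac1m+y_a\mathbf 1[c\text{ marked}], \tag{6}$$

$$(J+1)z=\tfrac{r-2}{m}+(J-1)y_a, \tag{7}$$

$$(1+j)y_a+z=\tfrac{r-1}{m}+\nu\sum_c y_c . \tag{8}$$

We first show that $(1+j)y_a\ge1/m$. This is clear if $y_a>1/m$. Otherwise (7) gives $z\le(r-2)/m$, where for $r=2$ we use $J=1$. Then (8) gives the inequality.

If $j=0$, then $y_a\ge1/m=(1+\nu)y_c$ by (6). If $j=1$, the marked target $c$ exceeds every other target by the factor $1+my_a\ge3/2$. Since $y_a\le1$, we also have $y_c/y_a\ge(1+3\nu)/(1+\nu)\ge1+\nu$. □

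*Proof of Theorem 5.1.* We have $\ln(1+\nu)\ge1/(3m+1)>\Gamma$. So for large $\Lambda$, the leading candidate in Claim 5.2 beats every other candidate by true odds exceeding $e^\Gamma$.

Suppose the algorithm gets $N\le Jg^2/(2m)$ examples. Call a test context *fresh* if none of its combinations $(a,\beta,c)$ occurs in a training context. A given combination occurs in a random context with probability $1/(Jg^2)$, so the test context is fresh with probability at least $1/2$.

Condition on the sample, the algorithm's randomness and a fresh test context. The marks in this context are still independent, each with probability $1/m$. There are at most $m-1$ targets. So no target is marked with probability at least $1/e$, and any given target is the only marked one with probability at least $1/(em)$. Each candidate is therefore the leader with probability at least $1/(em)$.

The context has only $r-2$ decoys, so the algorithm must select at least two candidates. It scores one of these no higher than the other, and it errs if that one is the leader. Its expected error is thus at least $1/(2em)>1/(6m)$, and this holds for some fixed marking. An algorithm that solves Problem 2.1 has expected error at most $\epsilon+\delta\le1/(6m)$, a contradiction. □

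**Consequences** Take $r=m$ in the class of all RSMs. Each context then has just two candidates, and the proof shows that ordering this specified pair takes more than $\lfloor n/m\rfloor^m/(2m)$ examples. For fixed $m$, this matches the upper bound $O(n^m)$ for the whole context. For $m=\lfloor n/2\rfloor$ it is exponential in $n$, while by Theorem 3.1 a pair of the learner's choice needs only polynomially many examples at the same accuracy.

It also follows that RSMs cannot be made sparse. Fix the parameters as in Theorem 2.2, with $r=m$. Suppose every RSM were within $\Gamma/6$, in $d_C$ on all contexts, of an RSM with $k$ features. With labels of tolerance $\Gamma/6$, the Core Algorithm over $\mathcal M(k,0)$ would then learn every RSM from $O(n^2k\log2k)$ examples. Hence $k\log 2k=\Omega(n^{m-2})$.

## 6. Flips That Cannot Occur

The predictions above are statistical. RSMs also obey an exact law in the classical setting for flips, where products are first shown in pairs and then together.

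**Theorem 6.1.** *Let $|C|\ge3$. Suppose we are given a positive distribution on each pair in $C$, and a positive distribution $y$ on $C$. Let $o_{vu}$ be the odds of $v$ against $u$ in the pair $\{u,v\}$. These distributions can be simultaneously approximated, arbitrarily well, by an RSM if and only if*

$$y_v\le\sum_{u\ne v}o_{vu}\,y_u\qquad\text{for every }v\in C. \tag{9}$$

For example, a product with odds at most $1:2$ against each rival never receives more than a third of a context, whatever the features are. For a catalog of three products, (9) describes all positive behavior in the closure of the model.

*Proof.* For necessity it suffices to treat an RSM, since (9) is preserved under limits. Write $x_{uv}=P_{uv}[C]$, $t_{uv}=P_{uv}[\{u,v\}]$ and $\mu_u=\sum_{v\ne u}x_{uv}$. In the ordering of Claim 4.1, if $v$ is first in $C$ then $v$ precedes $u$, and if $v$ precedes $u$ then $u$ is not first. Hence

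$$x_{uv}\le t_{uv}\le\mu_u . \tag{10}$$

Balance in a pair gives $t_{uv}=o_{vu}t_{vu}$. Balance at $v$ in $C$ then gives

$$y_v\mu_v=\sum_{u\ne v}y_ux_{uv}\le\sum_{u\ne v}y_u\,o_{vu}t_{vu}\le\mu_v\sum_{u\ne v}o_{vu}y_u .$$

For sufficiency, define a stochastic matrix with zero diagonal by

$$H_{vu}=\frac{o_{vu}y_u}{\sum_{z\ne v}o_{vz}y_z}.$$

By (9), $H_{vu}\le o_{vu}y_u/y_v$. Let $\phi$ be a positive stationary vector of $H$, scaled so that $\phi_v\le y_v$ for all $v$. Set

$$\mu_v=\phi_v/y_v,\qquad x_{uv}=\phi_vH_{vu}/y_u,\qquad t_{uv}=\min\{\mu_u,\ o_{vu}\mu_v\}.$$

Then $\sum_vx_{uv}=\mu_u\le1$ and $\sum_uy_ux_{uv}=y_v\mu_v$, so $y$ is stationary for the rates $x$. Also $t_{uv}=o_{vu}t_{vu}$, so the rates $t$ give the required odds. Finally, $x_{uv}\le o_{vu}\mu_v$, so (10) holds.

We realize these rates by a random ordering $\rho_u$ for each $u$. Put $u$ first with probability $1-\mu_u$, and put $v\ne u$ first with probability $x_{uv}$. In the latter case, place each remaining $z\notin\{u,v\}$ before $u$ with probability $(t_{uz}-x_{uz})/(\mu_u-x_{uz})$. The denominator is positive because $|C|\ge3$, and the ratio lies in $[0,1]$ by (10). Overall, $z$ precedes $u$ with probability $t_{uz}$.

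Create one feature for each tuple of orderings $(\sigma_u)_{u\in C}$, with weight $\prod_u\rho_u(\sigma_u)$. Its entry $(u,v)$ is $\Lambda^{-i}$, where $i$ is the place of $v$ in $\sigma_u$. Let the restart probability be $1/\Lambda$. As $\Lambda\to\infty$, the transition probabilities converge to the positive rates $x$ on $C$ and $t$ on pairs, so the stationary distributions converge as required. □

## 7. Related Work

**The Random Shopper Model:** Ieong et al. (2012) show that $O(\frac{k}{\epsilon^2}\log\frac{k}{\lambda\epsilon\delta})$ examples suffice to learn the weights of $k$ known topologies to additive error $\epsilon$. In our problem the topologies are unknown, and the main bound is independent of both $k$ and $\lambda$. We know of no earlier sample bounds for this problem.

**Random Utility Models:** A random utility model chooses the first available product in a random ordering. Such models are approximated by mixtures of logits (McFadden & Train, 2000). Chierichetti, Kumar and Tomkins (2021) show that $\tilde\Theta(n)$ components and $\tilde\Theta(n^2)$ bits are necessary and sufficient for approximation on all contexts. Our subsampling of features under frequent restarts is the same kind of argument as their upper bound. By Claim 4.1, each row of an RSM is a random utility model. Section 5 shows that the stationary distributions nevertheless admit no comparably sparse approximation.

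**Markov Chain Choice:** The Pairwise Choice Markov Chains of Ragain and Ugander (2016) use rates that do not depend on the context, and so have fewer than $n^2$ parameters. Valkanova (2024) lets the rates vary with the context while fixing the ratio of opposite rates, and gives characterizations that compare a menu with its pairs. RSMs do not fix that ratio, and our condition (9) is different from her cycle conditions. Turansick (2023) studies repeated choice in which the distribution of preferences depends on the previous choice, which is the form in Claim 4.1, and asks when a static random utility model describes the result.

**Perturbation Bounds:** Ieong et al. build on Schweitzer (1968) and Haviv and Van der Heyden (1984), and their bound deteriorates as $\lambda\to0$. O'Cinneide (1993) treats relative perturbations with no condition number. Closest to Claim 3.4 are Solan and Vieille (2003) and Thiede, Van Koten and Weare (2015). They control the whole stationary distribution when additive changes are small compared with the weakest cut or with escape probabilities, respectively. Claim 3.4 permits changes too large for any such global conclusion, and identifies $r$ states whose odds survive.

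**Sketching and Abstention:** Estimating the mass of a union by the minimum of stored arrival times goes back to Cohen (1997), and our sketch adapts this idea. Letting a predictor withhold uncertain answers is the subject of selective classification (El-Yaniv & Wiener, 2010) and of ranking with abstention (Cheng et al., 2010). In Problem 2.1 the learner must answer in every context, and chooses only which products to rank.

## 8. Future Work

The main open question is computational. The first step of the Core Algorithm asks for any RSM that fits the sample, and we do not know how to find one efficiently. Even for fixed $m$, polynomial-time learners may need more than $n^r$ examples.

Some quantitative questions also remain. A factor $\log 2K$ separates our bounds when the features or the restarts are restricted, and we have not optimized the dependence on $m$, $\Gamma$ and $\epsilon$. Our examples carry aggregated click rates, and the sample complexity with a single click per context may be different.

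Finally, Theorem 3.1 suggests an experiment. A heavily overparameterized shopper, fitted to commerce logs, should be more accurate on its cores than on the rest of a page. Whether this effect is visible at realistic sample sizes remains to be tested.
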